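# Ridge Parameters that Dominate Least Squares at Every Prediction Point: A Three-Quarters Law in High-Dimensional Normal Multivariate Regression

Claude

*Autonomous unpublished manuscript*

### Abstract

Ridge parameters in a multivariate generalized ridge (MGR) regression are usually chosen to reduce the prediction error averaged over the observed design. At other points, the fitted model can be far worse than least squares. We call an estimator *safe* if its expected standardized prediction error never exceeds that of least squares, at any point and for any parameter value. We study the cost of safety for $n$ observations, $p$ responses, $k$ explanatory variables, and normal errors with an unknown covariance matrix. The benchmark is an oracle that selects the loss-minimizing ridge parameters along the canonical axes. We give closed-form ridge parameters, possibly negative, that are safe whenever $p-k-1>\sqrt{k/2}$ and $n\ge k+p+3$. If $p\to\infty$, $k/p\to\gamma\in(0,\infty)$ and $p/n\to0$, the largest fraction of the oracle's improvement that safe estimators can guarantee, over all coefficient matrices with bounded average signal-to-noise ratio, is exactly $3/4$ for $\gamma\le1$ and $0$ for $\gamma>1$.

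**Key words:** Generalized ridge regression, Matrix mean square error, Model selection criterion, Multivariate analysis, Oracle inequality, Ridge parameters optimization.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses and let $X$ be a fixed $n\times k$ matrix of explanatory variables with $X'1_n=0_k$ and rank $k$. We work with the model

$$Y=1_n\mu'+X\Xi+\mathcal E, \tag{1.1}$$

where the rows of $\mathcal E$ are independent $N_p(0_p,\Sigma)$ vectors, $\Sigma$ is an unknown positive definite matrix, and $n\ge k+p+3$. The least squares (LS) estimators are $\bar y=Y'1_n/n$ and $(X'X)^{-1}X'Y$. Under multicollinearity, they predict poorly at points $x$ that are not well represented in the design.

Hoerl & Kennard (1970) introduced ridge regression to deal with this problem. Theobald (1974) showed that a suitable ridge parameter, which depends on the unknown parameters, improves the whole mean square error matrix, and hence the prediction at every $x$. Data-dependent ridge rules for several responses go back to Brown & Zidek (1980). Nagai *et al.* (2012) and Mori & Suzuki (2018) studied the multivariate generalized ridge (MGR) regression, which has one ridge parameter for each of $k$ axes. Ohishi (2021) developed fast methods for optimizing these parameters by a wide class of model selection criteria (MSCs). The last three papers measure the error on average over the rows of $X$. A gain on average can hide a large loss elsewhere: the $C_p$-optimized MGR estimator can be worse than the LS estimator at a single $x$ by a factor of order $k$ (see Section 2). It is therefore natural to ask how much of the benefit of optimized ridge parameters survives when no such loss is allowed.

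Estimators with this property, which we call safe, have been studied under matrix quadratic loss. Abu-Shanab *et al.* (2012) showed that James–Stein shrinkage along fixed axes is safe only after its constant is multiplied by at most $2/k$. For known $\Sigma$ and $p\ge k+2$, Matsuda & Strawderman (2022) proved that the estimator of Efron & Morris (1972) is safe, as are generalized Bayes estimators with matrix superharmonic priors. Matsuda (2024) compared the Efron–Morris estimator with the best linear estimator. The remainder in that comparison is as large as the LS risk when $k$ and $p$ are comparable. In this regime, nonlinear shrinkage of singular values can reduce the average error much further (Bun *et al.*, 2016; Troiani *et al.*, 2022; Pourkamali & Macris, 2023). To our knowledge, it has not been determined how much of this reduction is compatible with safety.

In this paper, we answer the question when $k/p$ has a positive finite limit, $p/n\to0$, and the average signal-to-noise ratio is bounded. No sparsity or low rank of $\Xi$ is assumed. If the limit of $k/p$ is at most one, explicit safe ridge parameters obtain at least three quarters of the oracle's improvement for every coefficient matrix. No safe estimator of any form can guarantee more, although an unsafe one obtains the whole improvement. If the limit exceeds one, no positive fraction can be guaranteed safely.

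Section 2 defines safety and the oracle. Section 3 introduces an MSC and proves that its minimizer is safe in finite samples. Section 4 gives a finite-sample oracle inequality. Section 5 bounds the performance of all safe estimators and states the three-quarters law. The proofs are collected in the Appendix.

## 2. Preliminaries

Write the singular value decomposition of $X$ as $X=P_1D^{1/2}Q'$, where $P_1$ is $n\times k$, and put

$$Z=P_1'Y,\quad H=D^{1/2}Q'\Xi,\quad W=Y'(I_n-1_n1_n'/n-P_1P_1')Y,\quad S=W/m,$$

with $m=n-k-1$. The rows of $N=Z-H$ are independent $N_p(0_p,\Sigma)$ vectors, and $W\sim W_p(m,\Sigma)$ is independent of $Z$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

We always estimate $\mu$ by $\bar y$. An estimator is a measurable function $\hat H=\hat H(Z,W)$, and it estimates $\Xi$ by $QD^{-1/2}\hat H$. Its risk matrix is

$$R(\hat H)=\mathrm E[(\hat H-H)\Sigma^{-1}(\hat H-H)'].$$

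The mean square error of the predicted mean at $x$, standardized by $\Sigma$, is $p/n+v'R(\hat H)v$ with $v=D^{-1/2}Q'x$. The LS estimator is $\hat H=Z$, and its risk matrix is $pI_k$.

**Definition 1. (Safety and gain)** An estimator is *safe* if $R(\hat H)\preceq pI_k$ for all $(H,\Sigma)$. Its *gain* is

$$G(\hat H)=1-\frac{\operatorname{tr}R(\hat H)}{kp}.$$

Thus the gain is the relative reduction of the error summed over the observed design, apart from the intercept.

For orthonormal axes $u_1,\dots,u_k$ and transformed ridge parameters $\delta=(\delta_1,\dots,\delta_k)'$, the MGR estimator is

$$\hat H=\Big(I_k-\sum_{i=1}^k\delta_iu_iu_i'\Big)Z. \tag{2.1}$$

Ohishi (2021) uses the coordinate axes. The $C_p$ criterion then gives $\hat\delta_i=\min\{1,p/z_i'S^{-1}z_i\}$, where $z_i'$ is the $i$th row of $Z$. This estimator is not safe in general. Indeed, let $\Sigma=I_p$ and let every row of $H$ equal a vector $\xi'$ with $\|\xi\|^2=p$. When $p\to\infty$ and $p/m\to0$, each $\hat\delta_i$ tends to $1/2$, and all rows have the same bias. For $v=1_k/\sqrt k$, the squared bias alone gives $v'Rv/p\ge\{1+o(1)\}k/4$. This configuration is taken from Abu-Shanab *et al.* (2012).

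We instead use the canonical axes, as in Breiman & Friedman (1997). They are defined by

$$F=ZS^{-1}Z'=\sum_{i=1}^k\ell_iu_iu_i',\qquad \ell_1\ge\dots\ge\ell_k .$$

We allow $\delta$ to range over $\mathbb R^k$.

The oracle knows $(H,\Sigma)$. It uses $\Sigma$ in place of $S$ to find the axes, and for each sample it chooses the $\delta$ that minimizes $\|(\hat H-H)\Sigma^{-1/2}\|^2$. Let $Z\Sigma^{-1/2}=\sum_i\sigma_i\tilde u_i\tilde v_i'$ be a singular value decomposition. Complete the singular vectors to orthonormal bases, and put

$$e_{ij}=\tilde u_i'N\Sigma^{-1/2}\tilde v_j,\qquad e_i=e_{ii}.$$

Replacing each $\sigma_i$ by $\sigma_i-\phi_i$ reduces the loss by $\sum_i(2e_i\phi_i-\phi_i^2)$. Hence the gain of the oracle is

$$G_{\rm or}=\frac1{kp}\,\mathrm E\sum_{i=1}^{\min(k,p)}e_i^2. \tag{2.2}$$

If $Z\mapsto\sum_i\phi_i\tilde u_i\tilde v_i'$ is Lipschitz and the $\phi_i$ depend only on the singular values, the identity of Stein (1981) and the divergence formula for spectral maps (e.g., Candès *et al.*, 2013) give

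$$\mathrm E\sum_ie_i\phi_i=\mathrm E\Big[\sum_i\frac{\partial\phi_i}{\partial\sigma_i}+|p-k|\sum_i\frac{\phi_i}{\sigma_i}+\sum_{i<j}\Big(\frac{\phi_i-\phi_j}{\sigma_i-\sigma_j}+\frac{\phi_i+\phi_j}{\sigma_i+\sigma_j}\Big)\Big]. \tag{2.3}$$

For $|p-k|\ge2$, the Efron–Morris rule $\phi_i=(|p-k|-1)/\sigma_i$ has the gain

$$G_{\rm EM}=\frac{(|p-k|-1)^2}{kp}\,\mathrm E\sum_i\sigma_i^{-2}\le G_{\rm or}. \tag{2.4}$$

**Definition 2. (Class of parameters)** Let $\mathcal P(r,\tau)$ be the set of $(H,\Sigma)$ such that $\|(H-H_r)\Sigma^{-1/2}\|^2\le\tau kp$ for some matrix $H_r$ of rank at most $r$.

In particular, $\mathcal P(0,\tau)$ consists of the parameters whose average signal-to-noise ratio is at most $\tau$.

## 3. Safe Optimization of Ridge Parameters

In Sections 3 and 4, we assume that $\nu=p-k-1\ge1$.

### 3.1. An MSC for the Canonical Axes

The $C_p$ criterion assigns $p$ degrees of freedom to each fixed axis. An axis selected from the data should be charged according to the position of its eigenvalue. For a bandwidth $h\in(0,2]$, define

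$$\psi_i=\frac k2+\frac12\sum_{j=1}^k\frac{\ell_i^2-\ell_j^2}{(\ell_i-\ell_j)^2+h^2\ell_i\ell_j},\qquad b=\frac{m}{m+p+k/h}. \tag{3.1}$$

The quantity $\psi_i$ is a smoothed form of the sum $\sum_{j\ne i}\ell_i/(\ell_i-\ell_j)$ that arises from (2.3). Ledoit & Wolf (2022) use a similar smoothing in covariance estimation. The numbers $\nu+2\psi_i$ add up to $k(p-1)$ and act as the degrees of freedom of the axes.

Let $\hat Y_\delta$ be the fitted matrix obtained from (2.1). For $\alpha\in[0,2]$, we consider

$$\mathrm{MSC}(\delta\mid\alpha)=\operatorname{tr}\{(Y-\hat Y_\delta)S^{-1}(Y-\hat Y_\delta)'\}+2b\sum_{i=1}^k(1-\delta_i)(\nu+\alpha\psi_i).$$

The first term equals $mp+\sum_i\ell_i\delta_i^2$. Hence the minimizer has the closed form

$$\hat\delta_{\alpha,i}=\frac{b(\nu+\alpha\psi_i)}{\ell_i}\qquad(i=1,\dots,k). \tag{3.2}$$

We denote the resulting estimator by $\hat H_\alpha$. The value $\alpha=0$ gives an estimator of Efron–Morris type, and $\alpha=2$ is the counterpart of the $C_p$ criterion.

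### 3.2. Dominance at Every Prediction Point

The first lemma is a matrix version of the unbiased risk estimate of Konno (1991) (the proof is given in Appendix A.1).

**Lemma 1.** *Let $\varphi_i=c_1+c_2\psi_i$ with constants $c_1,c_2$, and let $\hat H$ be (2.1) with the canonical axes and $\delta_i=\varphi_i/\ell_i$. Then*

$$pI_k-R(\hat H)=\mathrm E\sum_{i=1}^k\Big\{2\Big(1+\frac{\varphi_i}m\Big)\Gamma_i-\frac{m+p-1}m\varphi_i^2\Big\}\frac{u_iu_i'}{\ell_i}, \tag{3.3}$$

*where*

$$\Gamma_i=\nu\varphi_i+\ell_i\sum_{j\ne i}\frac{\varphi_i-\varphi_j}{\ell_i-\ell_j}+2\ell_i\frac{\partial\varphi_i}{\partial\ell_i}.$$

*If $\Sigma$ replaces $S$ in $F$, the same formula holds with $m=\infty$.*

To control the sign of (3.3), write $h=2\sin(\eta/2)$ with $\eta\in(0,\pi]$, and put

$$q=e^{\mathrm i\eta},\quad K_{ij}=\frac{\ell_i}{\ell_i-q\ell_j},\quad\theta_i=\sum_{j=1}^kK_{ij},\quad A_i=\operatorname{Re}\sum_{j=1}^kK_{ij}\bar\theta_j,\quad\mathcal A=\sum_{i=1}^k\frac{A_i}{\ell_i}.$$

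Since $|\ell_i-q\ell_j|^2=(\ell_i-\ell_j)^2+h^2\ell_i\ell_j$, we have $\psi_i=\operatorname{Re}\theta_i$. Both safety and the constant $3/4$ come from the following deterministic lemma (the proof is given in Appendix A.2).

**Lemma 2.** *For any positive $\ell_1,\dots,\ell_k$, the following hold.*

(1) $|\theta_i|^2\le2A_i$ *for every $i$.*

(2) $\mathcal A=-\operatorname{Re}\sum_iq\theta_i^2/\ell_i$ *and* $\sum_i\psi_i^2/\ell_i\le(1/2+h)\mathcal A$.

(3) *If the $\ell_i$ are distinct, then*

$$\ell_i\sum_{j\ne i}\frac{\psi_i-\psi_j}{\ell_i-\ell_j}+2\ell_i\frac{\partial\psi_i}{\partial\ell_i}=A_i+\rho_i,\qquad|\rho_i|\le\frac k{h^2}.$$

These lemmas yield our first theorem (the proof is given in Appendix A.3).

**Theorem 1.** *Suppose that $0\le\alpha\le1$ and $\sqrt{2k}/\nu<h\le2$. Then, for all $(H,\Sigma)$,*

$$R(\hat H_\alpha)\preceq pI_k-b^2\Big(\nu^2-\frac{2k}{h^2}\Big)\mathrm E[F^{-1}]\prec pI_k .$$

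*In particular, $\hat H_\alpha$ is safe.*

An admissible value of $h$ exists as soon as $\nu>\sqrt{k/2}$. The theorem holds for every design of full rank and every $n\ge k+p+3$.

## 4. Relationship with the Oracle Ridge Parameters

The oracle removes the diagonal elements $e_i$ of the noise and leaves the other elements unchanged. The next lemma expresses the size of the latter through the former (the proof is given in Appendix A.4). It is a form of the relation between a posterior covariance and the derivative of a posterior mean (Hatsell & Nolte, 1971).

**Lemma 3.** *For any $k\le p$, let $\sigma=(\sigma_1,\dots,\sigma_k)'$ and $\bar e_i=\mathrm E[e_i\mid\sigma]$. Then, for distinct $i,j\le k$,*

$$\mathrm E\Big[\frac{(e_{ij}\pm e_{ji})^2}2\,\Big|\,\sigma\Big]=1-\frac{\bar e_i\mp\bar e_j}{\sigma_i\mp\sigma_j},\qquad\sum_{l>k}\mathrm E[e_{il}^2\mid\sigma]=(p-k)\Big(1-\frac{\bar e_i}{\sigma_i}\Big).$$

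Together with Lemma 2, this gives an oracle inequality (the proof is given in Appendix A.5).

**Theorem 2.** *Suppose that $0\le\alpha\le2$ and $\max\{2\sqrt k/\nu,\sqrt{p/m}\}\le h\le1$, and put $f_\alpha=\alpha-\alpha^2/4$. There is an absolute constant $C$ such that, for all $r,\tau\ge0$ and all $(H,\Sigma)\in\mathcal P(r,\tau)$,*

$$G(\hat H_\alpha)\ge f_\alpha G_{\rm or}+(1-f_\alpha)G_{\rm EM}-C\Big(\frac rp+h\sqrt{1+\tau}+\frac k{h^2\nu^2}+\frac1h\sqrt{\frac pm}\Big).$$

For example, take

$$h=\max\{2(k/\nu^2)^{1/3},\,(p/m)^{1/4}\}. \tag{4.1}$$

If $k/\nu^2$, $p/m$ and $r/p$ tend to zero and $\tau$ is bounded, the conditions on $h$ eventually hold and the remainder tends to zero. Since $f_2=1$, the estimator $\hat H_2$ then attains the gain of the oracle. Since $f_1=3/4$, the safe estimator $\hat H_1$ closes at least three quarters of the gap between the Efron–Morris estimator and the oracle.

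## 5. The Limit of Safe Improvement

We now allow any $k$ and $p$ and any estimator. For a safe estimator, giving extra weight to some directions can only increase the weighted gain, even if the directions depend on $H$. Combining this observation with a weighted van Trees argument (cf. Gill & Levit, 1995) gives the following lemma (the proof is given in Appendix A.6).

**Lemma 4.** *Let $\Sigma=I_p$. Let $\Pi(H)$ be a compactly supported probability density, and let $\Omega(H)\succeq I_k$ be a bounded symmetric matrix such that $\Pi\Omega$ is Lipschitz. On $\{\Pi>0\}$, define a $k\times p$ matrix $J$ by*

$$J_{ij}=\frac1\Pi\sum_{l=1}^k\frac{\partial(\Pi\Omega_{il})}{\partial H_{lj}}.$$

*Then every safe estimator satisfies*

$$kp\int G(\hat H)\,\Pi\,dH\le\int\operatorname{tr}(J'\Omega^{-1}J)\,\Pi\,dH .$$

For $k\le p$, we apply the lemma to a cluster of singular values with one isolated singular value on each side. Contracting the cluster reduces the average error, but it increases the error in the two isolated directions. Safety in those directions allows only half of the best contraction, which yields $1-(1/2)^2=3/4$ of the gain. The precise result is as follows (the proof is given in Appendix A.7).

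**Theorem 3.** *Let $p\to\infty$ and $k/p\to\gamma\in(0,\infty)$. Fix $c>3/4$ if $\gamma\le1$, and $c>0$ if $\gamma>1$. There are constants $\tau,\epsilon_0>0$ with the following property. For all large $p$ and every safe estimator, some $(H,I_p)\in\mathcal P(0,\tau)$ satisfies*

$$G(\hat H)\le c\,G_{\rm or}-\epsilon_0 .$$

The proof uses safety only at $\Sigma=I_p$, so knowing $\Sigma$ does not help.

**Definition 3. (Guaranteed fraction)** A sequence of estimators *guarantees the fraction $c$* if, for every fixed $\tau$,

$$\liminf_{p\to\infty}\ \inf_{(H,\Sigma)\in\mathcal P(0,\tau)}\{G(\hat H)-c\,G_{\rm or}\}\ge0 .$$

Theorems 1–3, with one more argument for $\gamma=1$, give the main result (the proof is given in Appendix A.8).

**Theorem 4.** *In model (1.1), let $p\to\infty$, $k/p\to\gamma\in(0,\infty)$ and $p/n\to0$. The largest fraction guaranteed by a sequence of safe estimators is*

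$$\begin{cases}3/4&(\gamma\le1),\\0&(\gamma>1).\end{cases}$$

*For $\gamma<1$, it is attained by $\hat H_1$ with the bandwidth (4.1). For $\gamma\le1$, the fraction $1$ can be guaranteed if safety is not required.*

Two consequences hold in this asymptotic setting when $\gamma<1$. First, $\alpha=1$ is the exact threshold for safety in (3.2) with the bandwidth (4.1). Indeed, $f_\alpha>3/4$ for each fixed $\alpha\in(1,2]$, so $\hat H_\alpha$ is unsafe for all large $p$ by Theorems 2 and 3. Second, the Efron–Morris estimator guarantees no positive fraction, even when $\Sigma$ is known (see Appendix A.7).

When $p/n$ has a positive limit, Theorems 1 and 3 still apply, but we do not determine the best fraction for $\gamma\le1$.

## Appendix

The risks of the estimators in Sections 3 and 4, and the quantities $G_{\rm or}$ and $G_{\rm EM}$, are unchanged when $(H,\Sigma)$ is replaced by $(H\Sigma^{-1/2},I_p)$. We therefore take $\Sigma=I_p$ throughout. Standard bounds on extreme eigenvalues and singular values of Gaussian matrices are used as in Davidson & Szarek (2001).

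### A.1. Proof of Lemma 1

Fix a unit vector $v$. Put $\Delta=\sum_i\delta_iu_iu_i'$, $g=Z'\Delta v$ and $v_i=u_i'v$. Then

$$p-v'Rv=2\mathrm E[v'Ng]-\mathrm E\|g\|^2 .$$

Let $\varepsilon_1,\dots,\varepsilon_p$ be the coordinate vectors of $\mathbb R^p$. Let $\partial_a$ be the derivative with respect to $Z$ in the direction $v\varepsilon_a'$, and let $\partial_{ac}$ be the derivative with respect to $W$ in the direction $(\varepsilon_a\varepsilon_c'+\varepsilon_c\varepsilon_a')/2$. The identities of Stein (1981) and Haff (1979) state that

$$\mathrm E[v'Ng]=\mathrm E\sum_a\partial_ag_a,\qquad\mathrm E\|g\|^2=\mathrm E\Big[(m-p-1)g'W^{-1}g+4\sum_{a,c}g_a\partial_{ac}g_c\Big]. \tag{A.1}$$

The integrands on the right are invariant under $(Z,W)\mapsto(ZT,T'WT)$ for nonsingular $T$. We may thus evaluate them at $S=I_p$ and $Z=\sum_i\sqrt{\ell_i}\,u_i\varepsilon_i'$.

Put $\delta_{[ij]}=(\delta_i-\delta_j)/(\ell_i-\ell_j)$. In the basis $u_1,\dots,u_k$,

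$$(d\Delta)_{ij}=\delta_{[ij]}(dF)_{ij}\quad(i\ne j),\qquad(d\Delta)_{ii}=\sum_j\frac{\partial\delta_i}{\partial\ell_j}(dF)_{jj}.$$

For $a,c\le k$, we have $\partial_aF=\sqrt{\ell_a}(vu_a'+u_av')$ and $\partial_{ac}F=-\sqrt{\ell_a\ell_c}(u_au_c'+u_cu_a')/(2m)$. These derivatives vanish if an index exceeds $k$. With $B_i=\sum_{j\ne i}\ell_j\delta_{[ij]}+2\ell_i\,\partial\delta_i/\partial\ell_i$, it follows that

$$\sum_a\partial_ag_a=\sum_iv_i^2(p\delta_i+B_i),\quad\sum_{a,c}g_a\partial_{ac}g_c=-\frac1{2m}\sum_iv_i^2\varphi_iB_i,\quad g'W^{-1}g=\frac1m\sum_iv_i^2\varphi_i\delta_i .$$

Since $p\delta_i+B_i=\Gamma_i/\ell_i$, we obtain (3.3). If $\Sigma$ replaces $S$, then $\|g\|^2=\sum_iv_i^2\varphi_i^2/\ell_i$, and only the first identity in (A.1) is needed.

It remains to justify (A.1). Write $W=Y_0'Y_0$, where $Y_0$ is an $m\times p$ standard normal matrix. The two identities are Gaussian integrations by parts for $g$ and $Y_0W^{-1}gg'$. The matrix $\sum_i\theta_iu_iu_i'$ is a partial trace of $(F\otimes I)(F\otimes I-qI\otimes F)^{-1}$, so it is smooth in $F\succ0$. Hence both functions are smooth outside the sets where $Z$ or $Y_0$ loses rank, and these sets have codimension at least three.

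For fixed dimensions and $h$, the $\varphi_i$ are bounded, and $\delta_{[ij]}$ and $\partial\delta_i/\partial\ell_j$ are $O(1/(\ell_i\ell_j))$. The derivatives in question are therefore bounded by a constant times

$$\|W\|^{3/2}\|W^{-1}\|^{1/2}\operatorname{tr}(ZZ')^{-1}.$$

This is integrable because $m\ge p+2$ and $p\ge k+2$. This proves Lemma 1.

### A.2. Proof of Lemma 2

Put $z_i=\ell_ie^{\mathrm i(\pi-\eta)/2}$. Then $\operatorname{Re}z_i>0$ and

$$K_{ij}=\frac{z_i}{z_i+\bar z_j},\qquad\bar K_{ji}=1-K_{ij},\qquad\bar z_jK_{ij}=z_i(1-K_{ij}).$$

Using these relations, we obtain

$$\begin{aligned}2A_i-|\theta_i|^2&=\sum_{j,l}\big(K_{il}\bar K_{lj}+\bar K_{ij}K_{jl}-\bar K_{ij}K_{il}\big)\\&=\sum_{j,l}\frac{\bar z_lK_{il}(1-\bar K_{ij})+z_j\bar K_{ij}(1-K_{il})}{z_j+\bar z_l}\\&=(z_i+\bar z_i)\sum_{j,l}\frac{(1-\bar K_{ij})(1-K_{il})}{z_j+\bar z_l}\\&=2\operatorname{Re}z_i\int_0^\infty\Big|\sum_j(1-\bar K_{ij})e^{-tz_j}\Big|^2dt\ \ge0 .\end{aligned}$$

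This is (1).

Next, $\sum_iK_{ij}/\ell_i=-\bar q\bar\theta_j/\ell_j$, which gives the formula for $\mathcal A$. Since $2\psi_i^2=|\theta_i|^2+\operatorname{Re}\theta_i^2$ and $|1-q|=h$, part (1) yields

$$2\sum_i\frac{\psi_i^2}{\ell_i}=\sum_i\frac{|\theta_i|^2}{\ell_i}-\mathcal A+\operatorname{Re}\sum_i\frac{(1-q)\theta_i^2}{\ell_i}\le(1+2h)\mathcal A .$$

This is (2).

Finally, direct calculation gives

$$\ell_i\frac{\theta_i-\theta_j}{\ell_i-\ell_j}=\sum_lK_{il}\bar K_{lj}\quad(j\ne i),\qquad\ell_i\frac{\partial\theta_i}{\partial\ell_i}=\sum_{l\ne i}K_{il}\bar K_{li}.$$

Thus (3) holds with $\rho_i=\operatorname{Re}\sum_{l\ne i}K_{il}\bar K_{li}-|K_{ii}|^2$. Each of the $k$ terms has modulus $\ell_i\ell_l/|\ell_i-q\ell_l|^2\le h^{-2}$. This proves Lemma 2.

### A.3. Proof of Theorem 1

Put $t_i=\nu+\alpha\psi_i$, so that $\varphi_i=bt_i$. By Lemma 2 (3), $2\Gamma_i=b(t_i^2+\Lambda_i)$, where

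$$\Lambda_i=\nu^2-\alpha^2\psi_i^2+2\alpha A_i+2\alpha\rho_i .$$

For every $\alpha\in[0,2]$, the expression in braces in (3.3) therefore equals

$$b\Big(1+\frac{bt_i}m\Big)\Lambda_i+bt_i^2\Big(1+\frac{bt_i}m-\frac{b(m+p-1)}m\Big). \tag{A.2}$$

If $\alpha\le1$, Lemma 2 (1) and (3) give $\Lambda_i\ge\nu^2-2k/h^2>0$. With $x=\ell_j/\ell_i$, we also have

$$\operatorname{Re}K_{ij}=\frac{1-x+h^2x/2}{(1-x)^2+h^2x}\ge-\frac{(x-1)_+}{(x-1)^2+h^2}\ge-\frac1{2h}.$$

Hence $t_i\ge-k/h$, and the definition of $b$ gives $1+bt_i/m\ge b(m+p)/m$. The second term of (A.2) is then nonnegative and the first is at least $b^2\Lambda_i$. Therefore,

$$pI_k-R(\hat H_\alpha)\succeq b^2\,\mathrm E\sum_i\frac{\Lambda_i}{\ell_i}u_iu_i' , \tag{A.3}$$

and Theorem 1 follows.

### A.4. Proof of Lemma 3

When $H=0$, we can write $Z=U(\operatorname{diag}\sigma,O)V'$, where $U$ and $V$ are Haar orthogonal matrices and $U,V,\sigma$ are independent. The law for general $H$ is obtained by multiplying by the likelihood ratio. Given $\sigma$, the density of $(U,V)$ is then proportional to $\exp(\sum_i\sigma_iT_{ii})$, where $T=U'HV$. Note that $T_{ii}=\sigma_i-e_i$ and $T_{ij}=-e_{ij}$ for $i\ne j$.

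Rotate columns $i$ and $j$ of $V$. The derivative of $T_{ij}$ is $-T_{ii}$, and that of the log density is $\sigma_iT_{ij}-\sigma_jT_{ji}$. The invariance of the Haar measure gives

$$\mathrm E[T_{ii}\mid\sigma]=\mathrm E[\sigma_iT_{ij}^2-\sigma_jT_{ij}T_{ji}\mid\sigma].$$

If $j>k$, the last term is absent, and we obtain the second assertion.

If $j\le k$, rotating the columns of $U$ gives the same equation with $T_{ji}^2$ in place of $T_{ij}^2$. Hence

$$\sigma_i-\bar e_i=\mathrm E\Big[\sigma_i\frac{e_{ij}^2+e_{ji}^2}2-\sigma_je_{ij}e_{ji}\,\Big|\,\sigma\Big].$$

Exchanging $i$ and $j$, and then subtracting or adding the two equations, gives the first assertion. This proves Lemma 3.

### A.5. Proof of Theorem 2

Put

$$\mathcal T=\sum_i\ell_i^{-1},\qquad\mathcal J=\nu^2\mathcal T+2\mathcal A,\qquad\beta=h+\frac k{h^2\nu^2}+\frac1h\sqrt{\frac pm}.$$

A subscript $0$ denotes evaluation at $\ell_i=\sigma_i^2$, and $C$ denotes absolute constants. We also use

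$$w_{ij}=\frac{h^2\ell_i\ell_j}{(\ell_i-\ell_j)^2+h^2\ell_i\ell_j}\in(0,1],\qquad n_i=\sum_jw_{ij}=\frac{h^2\operatorname{Im}\theta_i}{\sin\eta}.$$

Since $h\le1$, we have $\sin\eta\ge h/2$. Thus

$$1\le n_i\le\min\{k,2h|\theta_i|\},\qquad\sum_in_i^2/\ell_i\le4h^2\mathcal J . \tag{A.4}$$

**Step 1: the gain of $\hat H_\alpha$.** Lemma 2 (2) and (3) give

$$\sum_i\frac{\Lambda_i}{\ell_i}\ge\Big(\nu^2-\frac{2\alpha k}{h^2}\Big)\mathcal T+(2f_\alpha-\alpha^2h)\mathcal A . \tag{A.5}$$

For $\alpha=1$, the right side is at least $\mathcal J/4$. A gain cannot exceed one, and $b\ge1/3$, so (A.3) gives $\mathrm E\mathcal J\le36kp$. The same argument with known $\Sigma$ and $b=1$ gives $\mathrm E\mathcal J_0\le4kp$.

For general $\alpha$, the bound $|K_{ij}|\le1/\sin\eta$ gives $|t_i|\le4p/h$. Moreover, $1-b\le2p/(mh)$ and $|\Lambda_i|+t_i^2\le C(\nu^2+A_i)$. Hence (A.2) differs from $\Lambda_i$ by at most $Cp(\nu^2+A_i)/(mh)$. By (A.5),

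$$kp\,G(\hat H_\alpha)\ge\mathrm E[\nu^2\mathcal T+2f_\alpha\mathcal A]-C\beta kp .$$

**Step 2: replacing $S$ by $\Sigma$.** Let $\xi=\|\log S\|_{\rm op}$, so that $|\log(\ell_i/\sigma_i^2)|\le\xi$. Join $\log\sigma_i^2$ to $\log\ell_i$ linearly in unit time. Along this path,

$$|\dot\theta_i|\le2\xi n_i/h^2\le4\xi|\theta_i|/h .$$

Lemma 2 (1) and (2) then give $|\dot{\mathcal A}|\le18\xi\mathcal A/h$. Hence $\mathcal A\ge e^{-18\xi/h}\mathcal A_0$, and clearly $\mathcal T\ge e^{-\xi}\mathcal T_0$.

The variable $\xi$ is independent of $Z$, and $\mathrm E\min(\xi,1)\le2\mathrm E\|S-I_p\|_{\rm op}\le C\sqrt{p/m}$. Therefore,

$$kp\,G(\hat H_\alpha)\ge f_\alpha\mathrm E\mathcal J_0+(1-f_\alpha)kp\,G_{\rm EM}-C\beta kp . \tag{A.6}$$

**Step 3: the gain of the oracle.** In this step, $\ell_i=\sigma_i^2$. Since $\mathrm E\|N\|^2=kp$,

$$\mathrm E\sum_ie_i^2\le kp-\mathrm E\sum_{i<j\le k}(1-w_{ij})(e_{ij}^2+e_{ji}^2)-\mathrm E\sum_{i\le k<l}e_{il}^2 .$$

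By Lemma 3,

$$\mathrm E[e_{ij}^2+e_{ji}^2\mid\sigma]=2-2\,\frac{\sigma_i\bar e_i-\sigma_j\bar e_j}{\ell_i-\ell_j}.$$

From the formula for $\operatorname{Re}K_{ij}$, we also have

$$2\ell_i\sum_{j\ne i}\frac{1-w_{ij}}{\ell_i-\ell_j}=2\psi_i-n_i . \tag{A.7}$$

Substituting these and the second assertion of Lemma 3, we obtain

$$\mathrm E\sum_ie_i^2\le\mathrm E\sum_i\frac{e_i(\nu+2\psi_i)}{\sigma_i}+\mathrm E\sum_in_i-\mathrm E\sum_i\frac{e_i(n_i-1)}{\sigma_i}. \tag{A.8}$$

By Lemma 1 with known $\Sigma$, the first term equals $\mathrm E[\mathcal J_0+\sum_i(2\nu\psi_i+2\rho_i)/\ell_i]$. Dividing (A.7) by $\ell_i$ and summing gives $2\sum_i\psi_i/\ell_i=\sum_in_i/\ell_i$. By (A.4) and the Cauchy–Schwarz inequality, $\nu\sum_in_i/\ell_i\le2h\mathcal J_0$. Thus the first term is at most $\mathrm E\mathcal J_0+C\beta kp$.

For the second term, note that $\mathrm E\sum_{i>r}\ell_i\le\mathrm E\|Z-H_r\|^2\le(1+\tau)kp$. By (A.4),

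$$\mathrm E\sum_in_i\le rk+\{(1+\tau)kp\cdot4h^2\mathrm E\mathcal J_0\}^{1/2}\le rk+4h\sqrt{1+\tau}\,kp .$$

In the same way, the last term of (A.8) is at most $4hkp$ in absolute value. Hence

$$kp\,G_{\rm or}\le\mathrm E\mathcal J_0+C\big(r/p+h\sqrt{1+\tau}+\beta\big)kp .$$

Together with (A.6), this proves Theorem 2.

### A.6. Proof of Lemma 4

Put $V=Z-\hat H$. Safety gives $\mathrm E\|V\|^2\le4kp$. Since $pI_k-R\succeq0$ and $\Omega\succeq I_k$,

$$kp\,G(\hat H)\le\operatorname{tr}\{\Omega(pI_k-R)\}=\mathrm E\operatorname{tr}(2V'\Omega N-V'\Omega V).$$

The gradient of the log density of $Z$ with respect to $H$ is $N$. Multiply by $\Pi$ and integrate by parts in $H$ for fixed $(Z,W)$. This replaces $\Omega N$ by $-J$. Finally,

$$\operatorname{tr}(-2V'J-V'\Omega V)\le\operatorname{tr}(J'\Omega^{-1}J).$$

This proves Lemma 4.

### A.7. Proof of Theorem 3

It suffices to find priors $\Pi$, supported in $\mathcal P(0,\tau)$ for a fixed $\tau$, under which the mean of $G(\hat H)-cG_{\rm or}$ is eventually below a negative constant.

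Let $d=\min(k,p)$. We give $H$ Haar distributed singular vectors and ordered singular values $s_1,\dots,s_d$ with a density $P$. Then

$$\Pi\propto\frac{P(s)}{\prod_is_i^{|p-k|}\prod_{i<j}(s_i^2-s_j^2)}.$$

Let $\Omega$ have a constant eigenvalue $\omega_i\ge1$ on the $i$th left singular vector of $H$, and the eigenvalue $1$ on the null space of $H'$. Differentiate $\Omega$ as a function of $HH'$, as in Appendix A.1. Its divergence has the same singular vectors as $H$, with coefficients

$$\sum_{j\ne i}\frac{s_i(\omega_i-\omega_j)}{s_i^2-s_j^2}+(k-p)_+\frac{\omega_i-1}{s_i}.$$

Hence $\operatorname{tr}(J'\Omega^{-1}J)=\sum_iJ_i^2/\omega_i$, where

$$J_i=\omega_i\frac{\partial\log P}{\partial s_i}-\sum_{j\ne i}\frac{s_i(\omega_i+\omega_j)}{s_i^2-s_j^2}-\frac{(p-k)_+\omega_i+(k-p)_+}{s_i}. \tag{A.9}$$

In both cases below, $P\propto\zeta^2P_0$ for a density $P_0$ and a cutoff $\zeta\in[0,1]$. The cutoff has Lipschitz constant $O(p^{-1/2})$ in $s$, and it equals one with $P_0$-probability tending to one. Also, $\max_i\omega_i=O(p)$. Let $J_i^0$ be (A.9) with $P_0$ in place of $P$. Since $\zeta J_i=\zeta J_i^0+2\omega_i\,\partial\zeta/\partial s_i$, Minkowski's inequality gives

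$$\Big(\mathrm E_P\sum_i\frac{J_i^2}{\omega_i}\Big)^{1/2}\le\{1+o(1)\}\Big(\mathrm E_{P_0}\Big[\zeta^2\sum_i\frac{(J_i^0)^2}{\omega_i}\Big]\Big)^{1/2}+O(1). \tag{A.10}$$

**Case $\gamma\le1$.** Here $d/k\to1$. Fix $T\ge10$, $L\ge1$ and $B\ge2T$, and write $s_i=L\sqrt d\,(B+x_i)$. Under $P_0$, the following three components are independent:

- $x_1\sim N(T,1/d)$;
- $x_d\sim N(-T,1/d)$;
- $x_2>\dots>x_{d-1}$, with density proportional to $\prod_{i<j}(x_i-x_j)\exp(-d\sum_ix_i^2/4)$.

The last component is the spectrum of a Gaussian orthogonal ensemble. Its mean square tends to $1$ and its largest modulus tends to $2$ in probability.

Let $\zeta$ be a function of $\max\{|x_1-T|,|x_d+T|,|x_2|,|x_{d-1}|\}$ that equals $1$ on $[0,3]$, equals $0$ on $[4,\infty)$, and is linear in between. Take

$$\omega_1=\omega_d=T^2d/4,\qquad\omega_i=1\quad(1<i<d).$$

On the support, $s_1$ and $s_d$ are separated from the other singular values and from zero. The factors $x_i-x_j$ within the cluster cancel in $\Pi$. Thus Lemma 4 applies, and the support lies in $\mathcal P(0,\tau)$ for a fixed $\tau$.

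Implied constants below may depend on $\gamma$, and those in $O_T$ may also depend on $T$. Use $2s_i/(s_i^2-s_j^2)=1/(s_i-s_j)+1/(s_i+s_j)$ in (A.9). On the support, uniformly in $1<i<d$,

$$\begin{aligned}\frac{LJ_i^0}{\sqrt d}&=-\frac{x_i}2+\frac{T^2}8\Big(\frac1{x_1-x_i}+\frac1{x_d-x_i}\Big)+O_T(B^{-1}+d^{-1})\\&=-\frac{x_i}4+O(T^{-2})+O_T(B^{-1})+o_P(1).\end{aligned}$$

For the largest singular value,

$$\begin{aligned}\frac{LJ_1^0}{\omega_1\sqrt d}&=-(x_1-T)-\frac1{2d}\sum_{1<j<d}\frac1{x_1-x_j}+O_T(B^{-1}+d^{-1})\\&=-\frac1{2T}+O(T^{-2})+O_T(B^{-1})+o_P(1).\end{aligned}$$

The same holds for $i=d$ with the opposite sign. All these quantities are bounded on the support, so we may take expectations. The cluster and the two isolated values each contribute $1/16$ to the leading term. By Lemma 4 and (A.10), every safe estimator satisfies

$$kp\,\mathrm E_\Pi G(\hat H)\le\frac{d^2}{L^2}\Big\{\frac3{16}+O(T^{-1})+O_T(B^{-1})+o(1)\Big\}. \tag{A.11}$$

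To bound the oracle's gain from below, put $a=LB\sqrt d$ and $\phi_i=\max(\sigma_i-a,-\sigma_i)$. This function of $\sigma_i$ is $1$-Lipschitz and vanishes at zero, so the integrand on the right of (2.3) is bounded in modulus by $kp$.

Outside an event of exponentially small probability, $\|N\|_{\rm op}\le3\sqrt p$. For large $B$, we then have $\phi_i=\sigma_i-a$ and $\sigma_i/a=1+O_T(B^{-1})$. Hence, with expectations also taken over $\Pi$,

$$\mathrm E\sum_ie_i\phi_i=d^2\{1/2+O_T(B^{-1})+o(1)\}.$$

Since $|\phi_i|\le|\sigma_i-a|$ and $\sum_i(\sigma_i-s_i)^2\le\|N\|^2$, we also have

$$\Big(\mathrm E\sum_i\phi_i^2\Big)^{1/2}\le d\{L+\gamma^{-1/2}+o(1)\}.$$

The Cauchy–Schwarz inequality now gives

$$kp\,\mathrm E_\Pi G_{\rm or}\ge\frac{d^2}{(L+\gamma^{-1/2})^2}\Big\{\frac14+O_T(B^{-1})+o(1)\Big\}. \tag{A.12}$$

Given $c>3/4$, choose $T$ and $L$ large, and then $B$ large. The assertion follows from (A.11) and (A.12).

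The same prior verifies the statement about the Efron–Morris estimator in Section 5. Let $\gamma<1$. On the event above, $\sum_i\sigma_i^{-2}=O(B^{-2})$. Its complement is negligible, because each diagonal element of $(ZZ')^{-1}$ is conditionally the reciprocal of a noncentral $\chi^2_{p-k+1}$ variable and so has a bounded second moment. Thus $G_{\rm EM}=O(B^{-2})+o(1)$, whereas the leading term of (A.12) does not depend on $B$.

**Case $\gamma>1$.** Fix $\epsilon\in(0,1)$, put $a=\lceil\epsilon p\rceil$, and take $L$ with $L(\sqrt{1+\epsilon}-1)>2\sqrt\gamma$. Under $P_0$, let the $s_i^2$ be the eigenvalues of a $W_p(p+a,L^2I_p)$ matrix. Then

$$P_0\propto\prod_is_i^ae^{-s_i^2/(2L^2)}\prod_{i<j}(s_i^2-s_j^2).$$

The extreme values of $s_i/\sqrt p$ tend to $L(\sqrt{1+\epsilon}\pm1)$. Let $\zeta=1$ when $s_p\ge2\sqrt k$ and $s_1\le3L\sqrt p$, and let $\zeta=0$ when $s_p\le\sqrt k$ or $s_1\ge4L\sqrt p$. Take $\omega_i=\epsilon^{-1/2}$ for all $i\le p$. Lemma 4 applies, and (A.9) becomes

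$$J_i^0=\epsilon^{-1/2}\Big(\frac a{s_i}-\frac{s_i}{L^2}\Big)-\frac{k-p}{s_i}.$$

Under $P_0$, we have $\mathrm E\sum_is_i^2=L^2p(p+a)$ and $\mathrm E\sum_is_i^{-2}=p/\{L^2(a-1)\}$. Consequently $\mathrm E\sum_i(a/s_i-s_i/L^2)^2\sim p^2/L^2$, and (A.10) gives

$$kp\,\mathrm E_\Pi G(\hat H)\le\frac{2p^2}{L^2\sqrt\epsilon}\{1+(\gamma-1)^2+o(1)\}.$$

On the support, (2.4) and Jensen's inequality give

$$kp\,G_{\rm or}\ge(k-p-1)^2\operatorname{tr}(H'H+kI_p)^{-1}\ge\frac{(k-p-1)^2}2\sum_is_i^{-2}.$$

Under $P_0$, the variable $L^2\sum_is_i^{-2}$ is a sum of $p$ reciprocals of $\chi^2_{a+1}$ variables, so it has a bounded second moment. The cutoff therefore changes its mean by $o(1)$, and

$$kp\,\mathrm E_\Pi G_{\rm or}\ge\frac{p^2}{2L^2\epsilon}\{(\gamma-1)^2+o(1)\}.$$

The ratio of the two bounds is $O(\sqrt\epsilon)$, which is below $c$ for small $\epsilon$. This proves Theorem 3.

### A.8. Proof of Theorem 4

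Theorem 3 shows that no larger fraction can be guaranteed. For $\gamma>1$, the LS estimator guarantees the fraction $0$. For $\gamma<1$, the remaining assertions follow from Theorems 1 and 2 with (4.1). For the finitely many $p$ at which their conditions fail, we use the LS estimator.

Now let $\gamma=1$ and put $k_1=\min\{k,p-\lceil p^{3/4}\rceil\}$. Apply (3.2) and (4.1) to the first $k_1$ rows of $Z$, with the same $W$, and leave the other rows unchanged. The errors of the unchanged rows have mean zero and are independent of the rest, so the risk matrix is block diagonal. For $\alpha=1$, the estimator is therefore safe. By Theorem 2 for the first $k_1$ rows, it suffices to show that deleting $k-k_1=o(p)$ rows changes $\mathrm E\sum_ie_i^2$ by $o(p^2)$, uniformly in $H$.

Consider either of the two matrices. After a transposition if necessary, it is $d\times d'$ with $d\le d'$, and both dimensions are asymptotic to $p$. Fix $\epsilon>0$, put $t=\epsilon\sqrt p$, and let $x_1,\dots,x_{2d}$ be the numbers $\pm\sigma_i$. Define

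$$\Theta(x)=\sum_{a=1}^{2d}\frac1{x-x_a-\mathrm it},\qquad\phi=\operatorname{Re}\Theta,\qquad\mathcal B=\sum_{a,c=1}^{2d}\frac{\phi(x_a)-\phi(x_c)}{x_a-x_c},$$

where a diagonal term means $\phi'(x_a)$. Apply Lemma 2 to the $2d$ numbers $e^{\eta x_a/t}$, multiply by $(\eta/t)^2$, and let $\eta\to0$. This gives

$$\sum_a|\Theta(x_a)|^2\le2\mathcal B,\qquad\mathcal B=-\operatorname{Re}\sum_a\Theta(x_a)^2,\qquad\sum_{i=1}^d\phi(\sigma_i)^2\le\frac{\mathcal B}4. \tag{A.13}$$

The function $\phi$ is odd, and $|\phi'|\le2d/t^2=O(1)$. The total derivative of $\phi(\sigma_i)$ with respect to $\sigma_i$ is also $O(1)$. By (2.3),

$$\mathrm E\sum_ie_i\phi(\sigma_i)=\mathrm E\mathcal B/4+o(p^2).$$

From $e_i^2\ge2e_i\phi(\sigma_i)-\phi(\sigma_i)^2$ and (A.13), we obtain $\mathrm E\sum_ie_i^2\ge\mathrm E\mathcal B/4-o(p^2)$. In particular, $\mathrm E\mathcal B\le\{4+o(1)\}p^2$.

For the reverse inequality, argue as in Step 3 of Appendix A.5. Give $(e_{ij}\pm e_{ji})^2/2$ the weight $(\sigma_i\mp\sigma_j)^2/\{(\sigma_i\mp\sigma_j)^2+t^2\}$, and give the last $d'-d$ columns the weight zero. Lemma 3 yields

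$$\mathrm E\sum_ie_i^2\le\mathrm E\sum_ie_i\phi(\sigma_i)+t\,\mathrm E\sum_a\operatorname{Im}\Theta(x_a)+o(p^2).$$

Here the last term covers $dd'-d(d-1)$ and the $O(p)$ contribution of the term $x_a=-\sigma_i$ in each $\phi(\sigma_i)$. By (A.13), the middle term is at most $t(4d\,\mathrm E\mathcal B)^{1/2}\le\{4\epsilon+o(1)\}p^2$. Hence, uniformly in $H$,

$$\Big|\mathrm E\sum_ie_i^2-\frac{\mathrm E\mathcal B}4\Big|\le\{4\epsilon+o(1)\}p^2 .$$

Finally, by (A.13), $\mathcal B$ is a triple sum over the $x_a$. Its summand vanishes at infinity and has total variation $O(t^{-2})$ in each argument. By interlacing, deleting $o(p)$ rows changes the counting function of the $x_a$ uniformly by $o(p)$. It therefore changes $\mathcal B$ by $o(p)\,p^2t^{-2}=o(p^2)$. Since $\epsilon$ is arbitrary, the required comparison holds, and this proves Theorem 4.
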